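# Limits of simple hedging functions for structured prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gordon's Lagrangian Hedging algorithm combines a convex hypothesis set with a simple hedging function, such as an entropy or a squared norm. We bound how far this recipe can be pushed. Suppose the hedging function is a sum of $N$ convex terms, each depending on $r$ arbitrary linear features of the hypothesis. We give an explicit polytope in $\mathbb{R}^d$ on which every such function has regret $\Omega(\sqrt{dT/(r+\ln N)})$ over $T$ trials, while weighted majority on the corners has regret $O(\sqrt{T\ln d})$. For polynomial $N$ the bound is tight within $O(\sqrt{\ln d})$ for every $r\le d$. On $n\times n$ density matrices, with $n$ a power of two, the corresponding bound is $\Omega(\sqrt{nT/(r+\ln N)})$, against $O(\sqrt{T\ln n})$ for the matrix entropy. Even a hedging function defined by an arbitrary polynomial-size linear, second-order cone, or entropy program has regret $n^{1/4-o(1)}\sqrt T$ or more there. The results assume that $T$ exceeds a polynomial in the dimension, and that the hedging function and the algorithm's default play stay fixed during the run. They include follow-the-regularized-leader with a fixed regularizer.

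**Keywords:** Lagrangian Hedging, regret lower bounds, separable regularizers, extended formulations, matrix multiplicative weights.

## 1 Introduction

On each of $T$ trials a learner selects a hypothesis $y_t$ from a convex set $\mathcal Y$, sees a cost vector $c_t\in\mathcal C$, and pays $c_t\cdot y_t$. Its worst-case regret is

$$\mathrm{Reg}_T=\sup_{c_1,\dots,c_T\in\mathcal C}\ \max_{y\in\mathcal Y}\ \sum_{t=1}^T c_t\cdot(y_t-y)$$

One way to keep the regret small is to run weighted majority on the corners of $\mathcal Y$. Gordon [1] proposed a way to avoid listing the corners. The designer picks a *hedging function* $W$ that is easy to write down, and the algorithm optimizes it over the cone generated by $\mathcal Y$. The resulting potential may be very complicated, but $W$ stays simple. His suggested choices are negentropy, componentwise negentropy, and squared $L_p$ norms.

There seems to be much room to improve on these choices. We could change basis, add redundant features, give each feature its own convex penalty, or couple the features in small groups, and we could tailor all of this to $\mathcal Y$, $\mathcal C$, and $T$. Does that freedom suffice to get near the best possible regret?

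We show that it does not. On an explicit polytope with $2d^2$ corners, every polynomial-size sum of terms of bounded arity has regret $\Omega(\sqrt{dT/\ln d})$ once $T$ exceeds a polynomial in $d$. The plain squared Euclidean norm already achieves $\sqrt{dT}$, so all of the design freedom gains at most a factor $O(\sqrt{\ln d})$. Weighted majority on the corners does better than any of these choices by a factor $\Omega(\sqrt d/\ln d)$.

The same obstruction appears on density matrices. There, a polynomial gap survives even if we allow any number of auxiliary variables. So, on that problem, no small linear or second-order cone program can replace the matrix entropy as a fixed hedging function.

All of these are lower bounds on the regret the algorithm actually incurs, so a sharper analysis cannot remove them.

## 2 Hedging functions and formulas

### 2.1 Problem definition

Let $\mathcal Y\subset\mathbb R^d$ be compact and convex, with $d\ge3$. Let $\mathcal C$ be a centrally symmetric convex body. We write

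$$\|\xi\|=\max_{c\in\mathcal C}c\cdot\xi$$

and $\|\cdot\|_*$ for the dual norm, whose unit ball is $\mathcal C$. We place the origin so that $\{y:\|y\|\le\beta\}\subseteq\mathcal Y$ for some $\beta>0$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $K$ is a sufficiently large absolute constant.

Put $\hat y=(y,1)$ and $\bar{\mathcal Y}=\{\alpha\hat y: y\in\mathcal Y,\ \alpha\ge0\}$. A hedging function is a function $W$ whose restriction to $\bar{\mathcal Y}$ is proper, closed, convex, and of superlinear growth. Its potential is the finite convex function

$$F(s)=\max_{\bar y\in\bar{\mathcal Y}}\ \bigl(s\cdot\bar y-W(\bar y)\bigr) \tag{1}$$

The maximizers in (1) are exactly the subgradients of $F$ at $s$.

The state of the Lagrangian Hedging (LH) algorithm is the regret vector

$$s_t=(x_t,L_t)=\Bigl(-\sum_{i<t}c_i,\ \sum_{i<t}c_i\cdot y_i\Bigr)$$

so that $s_t\cdot\hat y$ is the regret against $y$. The algorithm finds a maximizer $\bar y_t$ in (1) at $s_t$ and plays the $y_t$ with $\hat y_t$ proportional to $\bar y_t$. Ties may be broken by any deterministic rule, which may use the whole history.

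When $\bar y_t=0$, Gordon permits an arbitrary play. We take it to be a default hypothesis $y_\circ$, chosen freely before the run. Some convention of this kind is needed for a lower bound, since otherwise one could keep $\bar y_t=0$ for all $T$ trials and run an unrelated algorithm.

### 2.2 Formulas

We say that $W$ has *type* $(N,r,h)$ if, on $\bar{\mathcal Y}$,

$$W(\bar y)=\inf_{z\in\mathbb R^h}\ \sum_{i=1}^N w_i\bigl(A_i(\bar y,z)\bigr) \tag{2}$$

Here each $A_i$ is a linear map into $\mathbb R^r$, and each $w_i:\mathbb R^r\to\mathbb R\cup\{\infty\}$ is proper, closed, and convex. Thus $N$ counts the terms, $r$ is their arity, and $h$ counts the auxiliary variables.

The maps may be dense and their coefficients may have any size. The terms need not be smooth or computable. The constraint $\bar y\in\bar{\mathcal Y}$ is not counted, however complicated $\mathcal Y$ may be. An affine re-embedding of $\mathcal Y$ changes only the maps $A_i$, so the type does not depend on coordinates.

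The definition covers the following cases.

- Componentwise negentropy of $N$ features has type $(N,1,0)$. Gordon's negentropy needs one more term for its normalization constraint.
- For $1<p<\infty$, the function $\|A\bar y\|_p^2$ yields the same plays as $\|A\bar y\|_p^p$, since both select a direction maximizing $s\cdot\bar y/\|A\bar y\|_p$. The latter has $r=1$ and $h=0$.
- Dilated entropies on game trees and flow polytopes have $r=2$ and $h=0$.
- The value of a linear, second-order cone, or exponential cone program whose constraints are affine in $(\bar y,z)$ has $r\le3$, with $N$ and $h$ linear in the size of the program.

Finally, let $W(y,1)=R(y)$, with $W$ infinite when the last coordinate differs from 1. Then LH is follow-the-regularized-leader (FTRL) with regularizer $R$. This costs one extra term, so our lower bounds apply to FTRL.

## 3 Related work

If the regularizer is unrestricted, regularization is essentially optimal on symmetric problems. Srebro, Sridharan, and Tewari [2] proved this up to logarithms. Gatmiry, Schneider, and Jegelka [3] obtained the best coefficient of $\sqrt T$ up to a constant, using a regularizer whose description is exponential in the dimension. Our results show unconditionally that such regularizers cannot always be short sums of simple terms.

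The closest lower bounds treat narrower classes. Levy and Duchi [4] show that quadratic regularizers are polynomially suboptimal on $L_p$ balls with $p<2$, where squared $L_p$ norms remove the difficulty. Johnson, Martínez-Rubio, Pike-Burke, and Rebeschini [5] show that one coordinate-separable regularizer cannot be optimal at all horizons on $L_p$ balls with $p>2$. They allow decreasing step sizes, which we do not, but in their problem each individual horizon has an optimal separable regularizer. Gupta, Moondra, and Singh [6] compare block-norm mirror maps with the Euclidean and entropic ones. We know of no earlier polynomial gap that holds for all separable regularizers in all polynomial-size feature representations at a known horizon, or for all regularizers given by small convex programs.

Audibert, Bubeck, and Lugosi [7] give a separation in the other direction, a problem on which exponential weights over the corners is polynomially suboptimal. Their proof, like that of Gravin, Peres, and Sivan [8], uses steady costs to defeat a slow learner and oscillating costs to defeat a fast one. Our adversary combines the same two moves. It also uses the fact that the potential never decreases, which underlies the individual-sequence bounds of Gofer and Mansour [9]. The new difficulty is that LH can change its effective regularizer in response to the attack.

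Our bound for unrestricted auxiliary variables rests on the theory of extended formulations begun by Yannakakis [10]. Its correlation estimate adapts Fawzi's proof [11, Theorem 2] that density matrices have no small polyhedral relaxation of comparable Gaussian width, a proof which draws on Klartag and Regev [12]. We add the connection to regret and the treatment of general convex terms. We also use the small-ball method [13], the BCH sample space [14], and barycentric spanners [15].

## 4 Level sets and chords

Gordon's analysis shows that curvature of $W$ gives low regret. We need a converse. Call $F(s)$ the *level* of the state $s$, and for $\lambda>\inf F$ define

$$R_\lambda(y)=\sup\{s\cdot\hat y: F(s)\le\lambda\} \tag{3}$$

This is the largest regret against $y$ compatible with level $\lambda$. It is convex in $y$ and nondecreasing in $\lambda$, and it acts as the regularizer that LH uses at that level.

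A *random chord* is a random pair $(y,\xi)$ with $y\pm\xi\in\frac12\mathcal Y$. We measure the curvature of a convex function $R$ along it by

$$\operatorname{gap}(R)=E\Bigl[\tfrac12R(y+\xi)+\tfrac12R(y-\xi)-R(y)\Bigr]$$

**Theorem 1** *Fix a random chord with $\|\xi\|\ge\delta>0$ and a number $0<\gamma\le1$. Suppose*

$$T\ge2^{12}(1+\delta/\beta)^2\gamma^{-3},\qquad B=\tfrac{\delta}{8}\sqrt{T/\gamma}$$

*If LH has $\mathrm{Reg}_T\le B$, then some level $\lambda>\inf F$ satisfies $0\le R_\lambda\le B$ on $\frac34\mathcal Y$ and $\operatorname{gap}(R_\lambda)>\gamma B$.*

The proof is in Appendix A. To bound the regret from below, it now suffices to find one random chord along which every $R_\lambda$ is nearly flat.

## 5 Theoretical results

### 5.1 Few auxiliary variables

Our main hypothesis is that $\mathcal Y$ supports a random vector $v$ with

$$Ev=0,\qquad E(a\cdot v)^2=\sigma^2\|a\|_2^2,\qquad E(a\cdot v)^4\le15\,\sigma^4\|a\|_2^4 \tag{4}$$

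for all $a\in\mathbb R^d$, where $\sigma>0$.

**Theorem 2** *Suppose that $\mathcal Y$ satisfies (4) and that $\mathcal C$ contains the coordinate vectors. If $T\ge Kd^6$, then LH with any hedging function of type $(N,r,h)$ has*

$$\mathrm{Reg}_T\gtrsim\sigma\sqrt{\frac{dT}{(h+1)(r+\ln N)}}$$

The proof is in Appendix B. The idea is that the Hessian of a short formula is assembled from a limited supply of directions. A sample of about $(h+1)(r+\ln N)$ hypotheses detects every one of those directions. A bounded convex function cannot have much average curvature on the low-dimensional slice spanned by the sample, so a short formula cannot have much curvature across the slice either.

### 5.2 Any number of auxiliary variables

Auxiliary variables can help a great deal. With one for each corner of a polytope, (2) can express weighted majority. To obtain a bound that does not depend on $h$, we turn to the *density matrix problem*. Here $\mathcal Y$ consists of the real $n\times n$ positive semidefinite matrices of trace one, costs are symmetric matrices of operator norm at most one, and the loss is the trace inner product. The matrix entropy gives regret $O(\sqrt{T\ln n})$ [16].

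**Theorem 3** *On the density matrix problem with $n\ge3$ and $T\ge Kn^4$, LH with any hedging function of type $(N,r,h)$ has*

$$\mathrm{Reg}_T\gtrsim\frac{n^{1/4}\sqrt T}{\sqrt r\,\ln^{3/4}(nNr)}$$

*whatever the value of $h$.*

The proof is in Appendix C. In particular, at these horizons a formula of bounded arity needs at least $\exp(n^{1/3-o(1)})$ terms to come within a factor $n^{o(1)}$ of the matrix entropy.

## 6 Examples

For upper bounds we use the standard FTRL guarantee [17]. Suppose a closed regularizer takes values in $[0,\Gamma]$ on $\mathcal Y$ and is 1-strongly convex for a norm whose dual is at most 1 on $\mathcal C$. Then a suitable multiple of it has regret at most $\sqrt{2\Gamma T}$.

### 6.1 A polytope with few corners

Let $d\ge4$ be a power of two, and index the coordinates by the field $\mathbb F_d$. Let $\mathcal Y$ be the convex hull of the sign vectors

$$v(x)=\pm(-1)^{\operatorname{Tr}(ax+bx^3)},\qquad a,b\in\mathbb F_d$$

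where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. There are at most $2d^2$ of them. Let $\mathcal C$ be the unit $L_1$ ball. This is binary prediction on a domain of $d$ points with at most $2d^2$ experts.

**Corollary 4** *On this problem, for $T\ge Kd^6$, every hedging function of type $(N,r,0)$ has*

$$\mathrm{Reg}_T\gtrsim\sqrt{dT/(r+\ln N)}$$

*Conversely, for every $1\le r\le d$ and every $T$, some hedging function of type $(d+1,r,0)$ has*

$$\mathrm{Reg}_T\le\min\Bigl\{\sqrt{dT},\ \sqrt{2T\lceil d/r\rceil\ln(2d^2)}\Bigr\}$$

PROOF: Choose $a$, $b$, and the sign uniformly. A product of an odd number of coordinates has mean zero because of the sign. A product over an even set $S$ has mean zero unless $\sum_Sx=\sum_Sx^3=0$. This is impossible for $|S|=2$. For $|S|=4$ and $\sum_Sx=0$,

$$\textstyle\sum_Sx^3=(x_1+x_2)(x_1+x_3)(x_2+x_3)\ne0$$

The coordinates are therefore 4-wise independent signs, and (4) holds with $\sigma=1$. Theorem 2 gives the lower bound.

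The regularizer $\|y\|_2^2/2$ gives $\sqrt{dT}$. For the other upper bound, split the coordinates into $\lceil d/r\rceil$ blocks of size at most $r$. For a block $S$, let $R_S(y_S)$ be the least relative entropy to the uniform distribution among distributions on the corners whose mean agrees with $y$ on $S$. Then $0\le R_S\le\ln(2d^2)$.

Relative entropy is 1-strongly convex in $L_1$, and the max-norm distance between two means is at most the $L_1$ distance between the distributions. So each $R_S$ is 1-strongly convex for the max norm on its block, and $\sum_SR_S$ is 1-strongly convex for the max norm on $\mathbb R^d$. The FTRL guarantee completes the proof. □

For $d+1\le N\le d^{O(1)}$ the two bounds agree within $O(\sqrt{\ln d})$ at every arity. At $r=d$ the block construction is weighted majority, so bounded arity loses a factor $\Omega(\sqrt d/\ln d)$ against it.

No problem with symmetric $\mathcal Y$ and $\mathcal C$ has a gap larger than $O(\sqrt d)$. Indeed, with $M=\max_{c,y}c\cdot y$, the quadratic regularizer defined by John's ellipsoid has regret at most $M\sqrt{dT}$. Random signs on a single cost vector force regret $M\sqrt{T/2}$ on every learner.

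### 6.2 Density matrices

Without auxiliary variables, the exponent in Theorem 3 doubles.

**Corollary 5** *On the density matrix problem with $n\ge4$ a power of two and $T\ge Kn^{12}$, every hedging function of type $(N,r,0)$ has*

$$\mathrm{Reg}_T\gtrsim\sqrt{nT/(r+\ln N)}$$

PROOF: The real symmetric tensor products of Pauli matrices, other than the identity, form an orthogonal basis $P_1,\dots,P_d$ of the traceless symmetric matrices. Here $d=(n+2)(n-1)/2$ and $P_i^2=I$. In the coordinates $y_i=\operatorname{tr}(P_iY)$, the cost $P_i$ is the $i$th coordinate vector.

Let $v$ be the coordinates of $\phi\phi^{\mathrm T}$ for a uniform unit vector $\phi$. With $A=\sum_ia_iP_i$ we have $a\cdot v=\phi^{\mathrm T}A\phi$, $\operatorname{tr}A=0$, and $\operatorname{tr}A^2=n\|a\|_2^2$. So $Ev=0$. Dividing the moments of a Gaussian quadratic form by those of the Gaussian's length gives

$$E(a\cdot v)^2=\frac{2\operatorname{tr}A^2}{n(n+2)},\qquad E(a\cdot v)^4=\frac{12(\operatorname{tr}A^2)^2+48\operatorname{tr}A^4}{n(n+2)(n+4)(n+6)}$$

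Since $\operatorname{tr}A^4\le(\operatorname{tr}A^2)^2$, condition (4) holds with $\sigma^2=2/(n+2)$. Then $\sigma^2d=n-1$, and Theorem 2 applies. □

The squared Frobenius norm achieves $\sqrt{nT}$. So, for example, at these horizons the Shannon entropy of the outcome of a fixed quantum measurement with polynomially many outcomes improves on that bound by at most a factor $O(\sqrt{\ln n})$.

## 7 Discussion

On the two problems of Section 6, at polynomially large horizons, short sums of simple terms do essentially no better than the Euclidean norm. The loss comes from the simplicity of $W$: LH itself does well on both problems when given a hedging function of large arity.

We do not know whether the exponent $1/4$ in Theorem 3 is tight. For polynomial-size formulas of bounded arity, the truth lies between $1/4$ and $1/2$. We have not optimized the thresholds on $T$. Our proofs also do not cover learning rates that change during the run, or regularizers rebuilt from the observed costs.

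## A Proof of main results—I

This appendix proves Theorem 1. We first show that the adversary can steer the learner around a level set. We then show that the functions $R_\lambda$ are bounded. Finally we show that they must outgrow this bound if they are all flat.

Assume $\mathrm{Reg}_T\le B$. Since a cost sequence can be padded with zeros, the regret is at most $B$ at all earlier times as well. Let $\tau$ be the least odd integer with $\tau\ge\gamma T/8$, and put

$$m=\lceil4B/\beta\rceil,\qquad J=\lfloor1/\gamma\rfloor+1,\qquad t_j=2m+2j(m+\tau)$$

The hypothesis on $T$ gives $m\le1+\frac{\delta}{2\beta}\sqrt{T/\gamma}\le\gamma T/32$. Using $J\le2/\gamma$ and $\tau\le\gamma T/8+2$,

$$t_J+m+1\le T/2+16m/\gamma\le T$$

So every cost sequence used below fits within the horizon.

### A.1 Steering the regret vector

**Lemma 6** *The level never decreases. If a run reaches a level $\lambda>\inf F$ and later visits $(x,L')$, then $L'\ge L$ whenever $F(x,L)\le\lambda$.*

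PROOF: The update $s_{t+1}-s_t=(-c_t,\ c_t\cdot y_t)$ is orthogonal to $\hat y_t$, and hence to the subgradient $\bar y_t$. Convexity gives $F(s_{t+1})\ge F(s_t)$.

It follows that $F(x,L')\ge\lambda>\inf F$. Any subgradient at $(x,L')$ is therefore a nonzero element of $\bar{\mathcal Y}$, and has positive last coordinate. So $L>L'$ would imply $F(x,L)>\lambda$. □

**Lemma 7** *Some sequence of at most $m$ costs leads to a level above $\inf F$.*

PROOF: Suppose instead that every state reachable within $m$ trials minimizes $F$. Since $d\ge3$, there is a $c$ with $\|c\|_*=1/2$ orthogonal to both $y_1$ and $y_\circ$. Present this cost $m$ times.

For $t<m$, the points $s_t+(-c',\ c'\cdot y_t)$ with $c'\in\mathcal C$ all minimize $F$. They form a neighborhood of $s_{t+1}$ in a hyperplane with normal $\hat y_t$. Every subgradient at $s_{t+1}$ is thus a multiple of $\hat y_t$, and $y_{t+1}\in\{y_t,y_\circ\}$.

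So the learner's total loss is zero. The best hypothesis has loss at most $-\beta m/2\le-2B$, contradicting the regret bound. □

### A.2 Bounding $R_\lambda$

Call a cost sequence a *loop* if it sums to zero. Let $\Lambda_j$ be the set of levels above $\inf F$ that occur at the end of a loop of length at most $t_j$. These sets increase with $j$. The set $\Lambda_0$ is nonempty, since we can follow the sequence of Lemma 7 by its negation.

**Lemma 8** *If $\lambda\in\Lambda_J$ and $y\in\frac34\mathcal Y$, then $0\le R_\lambda(y)\le B$. The supremum in (3) may be restricted to $s=(x,L)$ with $\|x\|_*\le m$.*

PROOF: Lemma 6 gives $F(0)\le\lambda$, so $R_\lambda(y)\ge0$.

Suppose $F(x,L)\le\lambda$ and $\|x\|_*\le m+1$. Follow a loop that ends at level $\lambda$ by $m+1$ copies of the cost $-x/(m+1)$. By Lemma 6 the resulting state is $(x,L')$ with $L'\ge L$. Write $\psi(x)=\max_{y'\in\mathcal Y}x\cdot y'$, so that $\psi(x)\ge\beta\|x\|_*$. The regret bound gives $L+\psi(x)\le B$. Hence

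$$x\cdot y+L\le\tfrac34\psi(x)+L\le B-\tfrac\beta4\|x\|_*$$

The right side is at most $B$, and it is negative when $\|x\|_*>m$.

A point of $\{F\le\lambda\}$ with $\|x\|_*>m+1$ can be scaled toward $0$ within that convex set until $\|x\|_*=m+1$. So it too has $x\cdot y+L<0$. □

### A.3 Forcing $R_\lambda$ to grow

PROOF **(of Theorem 1)**: Put $\bar R_j=\sup_{\lambda\in\Lambda_j}R_\lambda$. We claim that, for $j<J$ and every realization $(y,\xi)$ of the chord,

$$\tfrac12\bar R_{j+1}(y+\xi)+\tfrac12\bar R_{j+1}(y-\xi)\ge\bar R_j(y)+2\gamma B \tag{5}$$

Fix $\lambda\in\Lambda_j$ and a point $(x,L)$ with $F(x,L)\le\lambda$ and $\|x\|_*\le m$. Choose $c\in\mathcal C$ with $c\cdot\xi=\|\xi\|$. The adversary proceeds in four steps.

1. Play a loop of length at most $t_j$ that ends at level $\lambda$.
2. Play $m$ copies of $-x/m$. By Lemma 6, the resulting state $s$ has $s\cdot\hat y\ge x\cdot y+L$.
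3. Play $-\epsilon_1c,\dots,-\epsilon_\tau c$ with independent uniform signs. Call the resulting state $s'$.
4. Close the loop by playing the negations of the costs in steps 2 and 3.

Let $S=\sum_i\epsilon_i$, and let $\epsilon$ be its sign, which is uniform because $\tau$ is odd. Each play in step 3 is chosen before the corresponding sign, so $E(s'\cdot\hat y)=s\cdot\hat y$. The first component of $s'$ is $x+Sc$. Therefore

$$E\bigl[s'\cdot(y+\epsilon\xi,1)\bigr]=s\cdot\hat y+\|\xi\|\,E|S|\ge x\cdot y+L+2\gamma B$$

The last step uses Khintchine's inequality $E|S|\ge\sqrt{\tau/2}$, together with $\delta\sqrt{\gamma T/16}=2\gamma B$.

The final level belongs to $\Lambda_{j+1}$ and is at least $F(s')$. So $s'\cdot(y+\epsilon\xi,1)\le\bar R_{j+1}(y+\epsilon\xi)$ for every choice of signs. Taking expectations, and then the supremum over $(x,L)$ and $\lambda$ using Lemma 8, proves (5).

Now suppose that $\operatorname{gap}(R_\lambda)\le\gamma B$ for all $\lambda\in\Lambda_J$. Each $\bar R_j$ is a bounded monotone limit of such functions, so $\operatorname{gap}(\bar R_j)\le\gamma B$. Averaging (5) over the chord gives

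$$E\bar R_{j+1}(y)\ge E\bar R_j(y)+\gamma B$$

Hence $E\bar R_J(y)\ge J\gamma B>B$, contradicting Lemma 8. □

## B Proof of main results—II

This appendix proves Theorem 2. Its first step, a reduction to smooth functions, is also used in Appendix C.

### B.1 Smoothing

Fix the maps $A_i$ in (2). For $u=(z,\mu)\in\mathbb R^{h+1}$ define

$$M_i(y,u)=\bigl(A_i((y,0),z),\ \mu\bigr)\in\mathbb R^{r+1}\qquad(i\le N)$$

and let $M_{N+j}(y,u)=u_j$ for $1\le j\le h+1$. A *smooth formula* is a function

$$R(y)=\min_{u\in\mathbb R^{h+1}}\ \sum_{i=1}^{N+h+1}q_i\bigl(M_i(y,u)\bigr) \tag{6}$$

in which all $q_i$ are smooth and convex, and the last $h+1$ are strongly convex quadratics. By the implicit function theorem, the minimizer $u(y)$ and the function $R$ are smooth. The maps $M_i$ do not depend on any level.

**Lemma 9** *If $\lambda>\inf F$ and $R_\lambda$ is finite on $\frac34\mathcal Y$, then $R_\lambda$ is a uniform limit on $\frac12\mathcal Y$ of smooth formulas.*

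PROOF: Slater's condition holds in (3), and $F^*=W$ on $\bar{\mathcal Y}$. For $y\in\frac34\mathcal Y$, Lagrange duality gives

$$R_\lambda(y)=\inf_{\mu>0}\mu\bigl(\lambda+W(\hat y/\mu)\bigr)=\inf_{\mu>0,\,z}\ \Bigl[\mu\lambda+\sum_{i=1}^N\mu\,w_i\bigl(A_i(\hat y,z)/\mu\bigr)\Bigr]$$

The $i$th summand is a convex function of $M_i(y,u)$. Choose a polytope $P\subseteq\frac34\mathcal Y$ whose interior contains $\frac12\mathcal Y$. We make three successive approximations.

First, restrict to $\mu\ge\varepsilon$ and add $\varepsilon\|u\|_2^2$. Every term is now proper, closed, and convex. As $\varepsilon\downarrow0$ the value decreases to $R_\lambda(y)$. For small $\varepsilon$ it is finite at the vertices of $P$, and hence on all of $P$.

Second, replace each of the $N$ summands by its infimal convolution with $\ell\|\cdot\|_2$. For large $\ell$ these functions are finite, convex, and Lipschitz, and they increase to the original summands as $\ell\to\infty$. The objectives are coercive in $u$, so their minima converge as well.

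Third, mollify the Lipschitz summands. This changes them by a uniformly small amount.

At each step, finite convex functions converge pointwise on the interior of $P$. They therefore converge uniformly on $\frac12\mathcal Y$ [18, Theorem 10.8]. □

Write $\operatorname{osc}R$ for the maximum minus the minimum of $R$ on $\frac12\mathcal Y$. Theorem 1 and Lemma 9 give the following criterion.

**Lemma 10** *Suppose a random chord with $\|\xi\|\ge\delta$ satisfies $\operatorname{gap}(R)\le\gamma\operatorname{osc}R$ for every smooth formula (6), where $0<\gamma\le1$. Then $\mathrm{Reg}_T>\frac\delta8\sqrt{T/\gamma}$ whenever $T\ge2^{12}(1+\delta/\beta)^2\gamma^{-3}$.*

The hypothesis always holds with $\gamma=1$.

### B.2 The Hessian of a formula

Let $V_i\subseteq\mathbb R^d$ be the row space of $y\mapsto A_i((y,0),0)$. Let $\mathcal A$ be the union of all sums of $h+2$ of the spaces $V_i$, with repetition allowed. It is a union of at most $N^{h+2}$ subspaces, each of dimension at most $(h+2)r$.

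**Lemma 11** *At every point, the Hessian of a smooth formula is a finite sum of matrices $aa^{\mathrm T}$ with $a\in\mathcal A$.*

PROOF: The Hessian of $R$ is the Schur complement of the Hessian of the objective in (6). Factoring each $\nabla^2q_i$ gives

$$\xi^{\mathrm T}\nabla^2R(y)\,\xi=\min_\zeta\|P\xi+Q\zeta\|_2^2$$

Here every row of $P$ lies in one of the $V_i$. The matrix $Q$ has full column rank $h+1$, because of the quadratic terms.

The squared distance from a vector to a subspace is a ratio of Gram determinants. By the Cauchy–Binet formula, the right side equals

$$\frac1{\det(Q^{\mathrm T}Q)}\sum_{|I|=h+2}\det[\,P_I\xi\ \ Q_I\,]^2$$

where $I$ ranges over sets of rows. Expanding each determinant along its first column expresses it as $a\cdot\xi$, with $a$ a combination of $h+2$ rows of $P$. □

### B.3 A sample that detects every direction

**Lemma 12** *Assume (4). There are $v_1,\dots,v_k\in\mathcal Y$, with $k\lesssim(h+1)(r+\ln N)$, such that*

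$$\sum_{j\in S}(a\cdot v_j)^2\ge\frac{k\sigma^2\|a\|_2^2}{200^2}$$

*for all $a\in\mathcal A$ and all index sets $S$ that omit at most $k/200$ indices.*

PROOF: We use the small-ball method [13]. Draw independent copies of $v$, and put $\chi(t)=\min(|t|/\sigma,1)$. For a unit vector $a$, the Paley–Zygmund inequality gives $P(|a\cdot v|\ge\sigma/2)\ge3/80$. So $E\chi(a\cdot v)\ge3/160$.

Fix a subspace $V$ of dimension $p$, with orthogonal projection $\Pi$. By symmetrization and contraction,

$$E\sup_{a\in V,\ \|a\|_2=1}\Bigl[E\chi(a\cdot v)-\frac1k\sum_j\chi(a\cdot v_j)\Bigr]\le\frac2{k\sigma}E\Bigl\|\sum_j\epsilon_j\Pi v_j\Bigr\|_2\le2\sqrt{p/k}$$

where the $\epsilon_j$ are independent signs. By the bounded differences inequality, the supremum exceeds its mean by $1/250$ with probability at most $e^{-2k/250^2}$.

Take $k$ to be a large constant multiple of $(h+2)(r+\ln N)$, rounded up. A union bound over the subspaces in $\mathcal A$ gives a sample such that, for all unit $a\in\mathcal A$,

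$$\sum_j\chi(a\cdot v_j)\ge k\Bigl(\frac3{160}-\frac2{250}\Bigr)\ge\frac k{100}$$

Omitting $k/200$ terms leaves at least $k/200$. The Cauchy–Schwarz inequality finishes the proof. □

### B.4 A flat chord

PROOF **(of Theorem 2)**: Shrinking $\mathcal C$ cannot increase the regret, so take it to be the unit $L_1$ ball. Then $\|\cdot\|$ is the max norm. By (4) and Hölder's inequality,

$$\max_{y\in\mathcal Y}a\cdot y\ge\tfrac12E|a\cdot v|\ge\frac{\sigma\|a\|_2}{2\sqrt{15}}\ge\frac{\sigma\|a\|_1}{8\sqrt d}$$

So we may take $\beta=\sigma/(8\sqrt d)$. Put $\delta=\beta/4$.

With the sample of Lemma 12, define

$$p(\omega)=\frac1{16k}\sum_{j=1}^k(2+\omega_j)v_j$$

This point lies in $\frac14\mathcal Y$ for all $\omega\in[-2,2]^k$. Call $\omega\in[-1,1]^k$ *good* if at most $k/200$ of its coordinates have $|\omega_j|>1-1/400$. By Markov's inequality, a uniform $\omega\in[-1,1]^k$ is good with probability at least $1/2$.

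Draw three independent objects: a uniform good $\omega$, a uniform coordinate $i$, and a vector $\theta\in[-\delta,\delta]^d\subseteq\frac14\mathcal Y$ whose coordinates are independent with density $(\delta-|t|)/\delta^2$. Our chord is

$$y=p(\omega)+\theta-\theta_ie_i,\qquad\xi=\delta e_i$$

Let $R$ be a smooth formula and write $H=\nabla^2R(p(\omega)+\theta)$. The one-dimensional identity

$$\tfrac12f(\delta)+\tfrac12f(-\delta)-f(0)=\tfrac12\int_{-\delta}^\delta(\delta-|t|)f''(t)\,dt$$

shows that

$$\operatorname{gap}(R)=\frac{\delta^2}{2d}\,E\operatorname{tr}H \tag{7}$$

To bound the trace, fix $\theta$ and put $g(\omega)=R(p(\omega)+\theta)$. For $\omega$ uniform on the whole cube $[-1,1]^k$, integration by parts and convexity give

$$E\sum_j(1-\omega_j^2)\,\partial_j^2g(\omega)=2E\bigl[\omega\cdot\nabla g(\omega)\bigr]\le2E\bigl[g(2\omega)-g(\omega)\bigr]\le2\operatorname{osc}R$$

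The integrand on the left is nonnegative, so conditioning on good $\omega$ at most doubles this bound.

Now $\partial_j^2g=v_j^{\mathrm T}Hv_j/(16k)^2$. For good $\omega$, all but at most $k/200$ of the weights $1-\omega_j^2$ are at least $1/400$. Applying Lemma 12 to each term $aa^{\mathrm T}$ from Lemma 11 gives

$$\sum_j(1-\omega_j^2)\,\partial_j^2g(\omega)\gtrsim\frac{\sigma^2}k\operatorname{tr}H$$

Hence $E\operatorname{tr}H\lesssim(k/\sigma^2)\operatorname{osc}R$. Substituting in (7), with $\delta^2=\sigma^2/(1024d)$, yields

$$\operatorname{gap}(R)\lesssim\frac k{d^2}\operatorname{osc}R$$

So Lemma 10 applies with some $\gamma\in[d^{-2},1]$ satisfying $\gamma\lesssim k/d^2$. For $T\ge Kd^6$ it gives

$$\mathrm{Reg}_T\gtrsim\frac\sigma{\sqrt d}\sqrt{\frac{Td^2}k}=\sigma\sqrt{\frac{dT}k}$$

as claimed. □

## C Proof of main results—III

This appendix proves Theorem 3. We split a Bregman divergence into nonnegative pieces of low rank, and then test the pieces against a random quadratic form, following Fawzi [11].

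We need one consequence of hypercontractivity [11, Lemma 3; 12, Lemma 2.3]. Let $x$ be uniform on $\{\pm1\}^n$. If $0\le f\le M$, $Ef=1$, and $M\ge e$, then

$$\Bigl(\sum_{a<b}\bigl(E[f(x)\,x_ax_b]\bigr)^2\Bigr)^{1/2}\le e\ln M \tag{8}$$

The variable $z$ enters (2) only through a linear map into $\mathbb R^{Nr}$, so we may assume $h\le Nr$. A smooth formula then has $N'=N+h+1\le3Nr$ terms.

### C.1 The chord

Use the coordinates $y=Y-I/n$, and restrict to traceless costs. For traceless $y$ we have $\|y\|\ge\lambda_{\max}(y)-\lambda_{\min}(y)\ge\|y\|_{\rm op}$. Also, $\|y\|_{\rm op}\le1/n$ implies $y\in\mathcal Y$. So we may take $\beta=1/n$.

Let $G$ be symmetric with zero diagonal and independent uniform signs above the diagonal. For an absolute constant $\kappa\ge1$, the event $\|G\|_{\rm op}\le\kappa\sqrt n$ has probability at least $1/2$ [19, Section 4.4]. Condition on this event. The law of $G$ is still invariant under negation.

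Our chord has midpoint $0$ and

$$\xi=\frac G{4\kappa n^{3/2}}$$

so that $\pm\xi\in\frac14\mathcal Y$. The cost $G/(\kappa\sqrt n)$ shows that $\|\xi\|\ge\delta$, where $\delta=1/(8\kappa^2)$.

Let $R$ be a smooth formula, scaled so that $\operatorname{osc}R=1$. (If $\operatorname{osc}R=0$, its gap is zero.) For $x$ uniform on $\{\pm1\}^n$ and independent of $G$, put $v_x=(xx^{\mathrm T}-I)/n\in\mathcal Y$ and

$$D(x,G)=R(v_x/2)-R(\xi)-\nabla R(\xi)\cdot(v_x/2-\xi)$$

For every $\eta\in\frac14\mathcal Y$, convexity gives $\nabla R(\xi)\cdot\eta\le R(\xi+\eta)-R(\xi)\le1$. Take $\eta=\xi$ and $\eta=-v_x/(4n)$, and use $E_xv_x=0$. This gives

$$0\le D\le4n,\qquad E_xD\le2 \tag{9}$$

Let $Q=x^{\mathrm T}Gx$. Then $E_xQ=0$, $E_GQ=0$, and $E_x[Qv_x]=2G/n$. Consequently

$$E[DQ]=-\tfrac1nE[\nabla R(\xi)\cdot G]=-4\kappa\sqrt n\,E[\nabla R(\xi)\cdot\xi]$$

By symmetry and convexity,

$$\operatorname{gap}(R)=E[R(\xi)-R(0)]\le E[\nabla R(\xi)\cdot\xi]\le\frac{|E[DQ]|}{4\kappa\sqrt n} \tag{10}$$

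### C.2 Bounding the correlation

**Lemma 13** $|E[DQ]|\lesssim r\ln^{3/2}(nNr)$.

PROOF: Write $b_i(y)=M_i(y,u(y))$. The objective in (6) has zero gradient in $u$ at its minimizer. It follows that $D=\sum_{i\le N'}D_i$, where

$$D_i=q_i(b_i(v_x/2))-q_i(b_i(\xi))-\nabla q_i(b_i(\xi))\cdot\bigl(b_i(v_x/2)-b_i(\xi)\bigr)\ge0$$

As a function of $x$, each $D_i(\cdot,G)$ lies in the span of the constant function, the function $q_i(b_i(v_x/2))$, and the coordinates of $b_i(v_x/2)$. This space has dimension at most $r+3$ and does not depend on $G$.

Put $m_i(G)=E_xD_i$. Call the pair $(i,G)$ *light* if $m_i(G)<1/(N'n^2)$, and *heavy* otherwise. Since $|Q|\le n^2$, for each $G$ the light pairs contribute at most 1 to $|E_x[DQ]|$.

For a heavy pair, $D_i(\cdot,G)/m_i(G)$ is nonnegative with mean one. By (9) it is bounded by $4N'n^3$. For each $i$, choose from this finite family of functions a basis $f_{i1},f_{i2},\dots$ of its span whose determinant has the largest absolute value. The basis has at most $r+3$ elements. By Cramer's rule, every member of the family is a combination of the basis with coefficients in $[-1,1]$. (This is a barycentric spanner [15].)

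Define $Z(G)=\max_{i,j}|E_x[f_{ij}Q]|$, with $Z=0$ if there are no heavy pairs. Using (9) again,

$$|E_x[DQ]|\le1+(r+3)\,Z(G)\sum_im_i(G)\le1+2(r+3)\,Z(G) \tag{11}$$

The functions $f_{ij}$ are fixed, and

$$E_x[f_{ij}Q]=2\sum_{a<b}G_{ab}\,E_x[f_{ij}(x)\,x_ax_b]$$

Under the unconditioned law of $G$, this is a weighted sum of independent signs. By (8), its coefficient vector has length at most $2e\ln(4N'n^3)$. There are at most $N'(r+3)$ such sums. The subgaussian maximal inequality, with a factor of 2 for the conditioning, gives

$$EZ\le4e\ln(4N'n^3)\sqrt{2\ln(2N'(r+3))}\lesssim\ln^{3/2}(nNr)$$

Taking expectations in (11) proves the lemma. □

PROOF **(of Theorem 3)**: By (10) and Lemma 13, the hypothesis of Lemma 10 holds for some $\gamma\in[n^{-1/2},1]$ with

$$\gamma\lesssim\frac{r\ln^{3/2}(nNr)}{\sqrt n}$$

Here $\delta$ is an absolute constant and $\beta=1/n$, so the condition on the horizon follows from $T\ge Kn^4$. Lemma 10 gives $\mathrm{Reg}_T\gtrsim\sqrt{T/\gamma}$, which is the stated bound. □
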